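# Stability of the PWLR graph representation at every depth: effective resistance in place of the spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a stability theorem for the Persistent Weisfeiler-Lehman Random walk (PWLR) representation that holds uniformly in the numbers of iterations and uses no spectral gap. The main step is a pair of perturbation bounds for random walks on weighted graphs. At every time, the total variation and Hellinger distances between two walks are at most an absolute constant times the corresponding distances between the edge weights, with each edge counted in proportion to an effective resistance. Edges may be inserted, deleted or reweighted. In particular, relative errors of size $\delta$ on the edges among $s$ nodes move the walk by $O(\sqrt s\,\delta)$, whatever the size and weights of the graph. This rate is optimal, also for the PWLR vectors themselves.

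## 1 Introduction

A graph representation is reliable only if small errors in the graph cause small errors in the representing vector. The PWLR scheme of Park, Choi, Joe, Choi and Woo [9], which builds on [11], applies $k_1$ normalized Weisfeiler-Lehman steps and $k_2$ random walk steps to the node labels, and then computes persistent homology. Their stability theorem asserts a bound of the form
$$\|\varphi^{[k_1,k_2]}_{H_i}(G)-\varphi^{[k_1',k_2']}_{H_i}(G')\|_1<C\big(\mu_{2,G}^{k_2}+\mu_{2,G'}^{k_2'}+\|\epsilon\|_1\big).\tag{1}$$
Here $\epsilon$ is the difference of the transition matrices and $\mu_2$ is the second eigenvalue. The constant and a smallness condition on $\epsilon$ involve the fundamental matrix of the walk [12].

**[Related Works]** Persistence diagrams are $\ell_1$-stable under changes of the height function [13, 14], so the difficulty lies in the powers of the transition matrix. Three kinds of bounds are relevant.

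- Mitrophanov [7] gives total variation bounds that are uniform in time and proportional to the mixing time.
- O'Cinneide [8] and Thiede, Van Koten and Weare [15] need no mixing assumption, but treat the stationary distribution. For reversible chains, the entrywise sensitivities of [15] are effective resistances multiplied by degrees. This is the closest precedent for our first inequality.
- Spectral approximation of $I-M$ and $I+M$ is inherited by powers of $M$ [1, 2], and graph filters are stable under relative perturbations [4]. These are $\ell_2$ statements. Converting them to total variation from a single node costs the inverse square root of its stationary mass.

From [1, 2] we borrow the use of the signless Laplacian and of the bipartite lift. We also use the classical decomposition of a walk into its loop erasure and a loop soup [5, 6].

**[Motivation]** The right side of (1) does not tend to zero as $G'$ tends to $G$, and it is small only after both walks have mixed. The experiments of [9] use $k_2\le 29$, and many of their best results have $k_2\le1$. We therefore seek a bound that holds at every depth and charges each edge according to its role in the graph.

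**[Contributions]**

- **Total variation and Hellinger bounds** for random walks, uniform in time, with absolute constants and no smallness condition (Theorem 2.2).
- **Stability at every depth** for the PWLR representation (Theorem 2.3, Corollary 2.4).
- **Matching lower bounds** on trees of maximum degree three (Theorem 2.5).

## 2 Stability of the PWLR Graph Representation

**[Algorithm]** Let $G=(V,E)$ be a connected undirected graph without self-loops on $n\ge2$ nodes. Let $A=(a_{uv})$ be its weighted adjacency matrix and $D$ its degree matrix. Edges have positive weight and all other pairs have weight zero. Given an $n\times l$ label matrix $X$, put
$$M_G=(D+I)^{-1}(A+I),\qquad Y=(M_G^{k_2})^\top M_G^{k_1}X,\qquad h(u,v)=\|Y(u)-Y(v)\|_p ,$$
where $p\geq1$. Insert the edges in increasing order of the height $h$, and fix a bias $\tau\ge0$. The sorted vector $\varphi_{H_0}$ lists $h+\tau$ over the edges that merge components. The sorted vector $\varphi_{H_1}$ lists $h+\tau$ over the edges that create cycles.

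Let $G'=(V,E')$ be a second such graph, with weights $a'$ and labels $X'$. We measure
$$d_{k_1,k_2}(G,G')=\sum_{i=0,1}\|\varphi_{H_i}^{[k_1,k_2]}(G)-\varphi_{H_i}^{[k_1,k_2]}(G')\|_1 ,$$
padding a shorter vector with leading zeros. For a matrix, $\|\cdot\|$ denotes the largest $\ell_1$ norm of a row.

**[Effective Resistance]**

**Definition 2.1.** For a pair $e=\{u,v\}$ of distinct nodes, put $b_e^\pm=\mathbf 1_u\pm\mathbf 1_v$ and
$$R_e=(b_e^-)^\top(D-A)^\dagger b_e^-+(b_e^+)^\top(D+A+2I)^{-1}b_e^+ .$$
Summing over all pairs, define
$$\mathcal D_1=\sum_eR_e\,|a_e-a_e'|,\qquad \mathcal D_2=\Big(\sum_eR_e\big(\sqrt{a_e}-\sqrt{a'_e}\big)^2\Big)^{1/2}.$$

The first term of $R_e$ is the effective resistance between $u$ and $v$, and the second is at most $1$. Both are computed in $G$ alone. Moreover $a_eR_e\le2$.

**[Random Walks]**

**Theorem 2.2.** There is an absolute constant $C$ such that, for all $G,G'$, every $k\ge0$ and every $u\in V$,
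$$\sum_v\big|M_G^k(u,v)-M_{G'}^k(u,v)\big|\le10\,\mathcal D_1,\tag{2}$$
$$\sum_v\Big(\sqrt{M_G^k(u,v)}-\sqrt{M_{G'}^k(u,v)}\Big)^2\le C\,\mathcal D_2^2.\tag{3}$$

Inequality (2) is the better one for inserting a few light edges. Inequality (3) shows that the effects of many edges add in squares, even when the errors are chosen adversarially.

For example, multiply $r$ weights of an unweighted path by $1+\delta$. The mixing time bound is of order $n^2\delta$, while (3) gives $O(\sqrt r\,\delta)$. The mixing time bound can be smaller when the graph mixes rapidly and most of its edges are perturbed.

**[Representation Stability]**

**Theorem 2.3 (Stability at every depth).** Scale the labels so that $\|X\|\le1$. Let $\bar d$ be the largest unweighted degree in $G$ and $G'$. Let $\kappa$ be the ratio of the largest to the smallest diagonal entry of $D+I$. With an absolute constant $C$,
$$\sup_{k_1,k_2\ge0}d_{k_1,k_2}(G,G')\le Cn\bar d\,\min\{1,\mathcal D_1,\mathcal D_2\}+n\bar d\,\|X-X'\|+(4\kappa+2\tau)\,|E\triangle E'| .$$

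Terms like the last two are necessary. Labels can change while $M_G$ stays fixed. An inserted edge, however light, adds a coordinate of size at least $\tau$ to $\varphi_{H_1}$.

**Corollary 2.4.** Suppose that $E=E'$, $X=X'$ and $\|X\|\le 1$. Suppose that $|\log(a'_e/a_e)|\le\delta$ on $E$, and that the altered edges have at most $s$ endpoints in total. Then
$$\sup_k\|M_G^k-M_{G'}^k\|\le C\sqrt s\,\delta,\qquad \sup_{k_1,k_2}d_{k_1,k_2}(G,G')\le Cn\bar d\sqrt s\,\delta .$$

One may always take $s=n$. To compare with (1), let $\alpha$ be the least positive entry of $M_G$ and $M_{G'}$. Since $a_{uv}=M_G(u,v)/M_G(u,u)$, we may take $\delta=2\|\epsilon\|_1/\alpha$. So, in the setting of the corollary and at equal depths, (1) holds with both eigenvalue terms and the smallness condition removed.

Geometric terms enter only when the depths differ, through
$$\|M_G^k-M_{G'}^{k'}\|\le\|M_G^k-M_G^\infty\|+\sup_j\|M_G^j-M_{G'}^j\|+\|M_{G'}^\infty-M_{G'}^{k'}\|.$$

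**[Optimality]**

**Theorem 2.5.** There is an absolute $c>0$ with the following property. Let $1\le r\le cn$ be an integer and let $0<\delta\le r^{-1/2}$. Then some tree with $n$ nodes, maximum degree $3$ and labels in $\{0,1\}$ has two weightings $G,G'$ that differ on $r$ edges, by factors at most $e^\delta$, and satisfy
$$d_{0,k_2}(G,G')\ge c\,n\sqrt r\,\delta\qquad\text{for some }k_2 .$$

In these examples $\mathcal D_2\le\sqrt{2r}\,\delta$ and $\mathcal D_1\le4r\delta$. Hence (3), Corollary 2.4 and the first term of Theorem 2.3 are attained up to constants for every such $r$. Inequality (2) is attained for $r=1$.

## 3 Conclusion

Effective resistances control the sensitivity of the PWLR representation at all depths, and the resulting square root law is optimal. We have not optimized the constants. Our results concern $\varphi_{H_0}$ and $\varphi_{H_1}$ on undirected graphs, and we do not treat the reduced representations of [9].

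# Appendix

- Appendix A fixes notation.
- Appendix B constructs the example that proves Theorem 2.5.
- Appendix C collects background on double covers and loop erasure.
- Appendix D proves Theorem 2.2, Theorem 2.3 and Corollary 2.4.

## A Notations

| Notation | Meaning |
|---|---|
| $x\lesssim y$ | $x\le Cy$ with an absolute constant $C$ |
| $\preceq$ | Positive semidefinite order |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F$ | Euclidean and Frobenius norms |
| $T,T',U$ | Powers of two: $1,2,4,\dots$ |
| $\omega(x)$ | $(1+x)^{-2}$ |
| $\sigma_+$ | $\max(\sigma,0)$ |

In spectral sums, a quotient $0/0$ is read as $0$.

## B Example: Proof of Theorem 2.5

Take a complete binary tree with $2^q\in[n/16,n/8]$ leaves. Label these leaves $1$. Every other node will have label $0$. Attach a path $v_0,v_1,\dots$ at the root $v_0$, and put $\ell=\lfloor n/10\rfloor$. Attach a *delay leaf* to each of $v_1,\dots,v_r$ and a *probe leaf* to each of $v_{\ell+1},\dots,v_{2\ell}$. Choose the length of the path so that there are $n$ nodes.

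Along each route from a leaf labelled $1$ to the end of the path, give the $i$-th edge weight $\Lambda^i$. Give the delay edge at $v_i$ the weight of $v_iv_{i+1}$ multiplied by a parameter $b\in[1,e]$. Probe edges have weight $1$. Take $k_1=0$ and $k_2=q+\ell+2r$.

Let $\Lambda\to\infty$. In the limit, a walk from a leaf labelled $1$ moves forward at every step, except for two-step detours to the delay leaves. The total number $N_b$ of detours is a sum of $r$ independent geometric variables of mean $b$ and variance $b(1+b)$.

The limiting vector $Y$ is $2^q$ times the law of the final node, and it is supported on one colour class of the tree. Thus $\sum_eh(e)$ is $2^q$ times the expected unweighted degree of the final node.

If $2N_b<\ell$, the final node is $v_{\ell+2r-2N_b}$. Its degree is $3$ when $N_b<r$ and $2$ otherwise. By Markov's inequality,
$$2^{-q}\sum_eh(e)=2+\mathbb P(N_b<r)+O(r/\ell).$$
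Compare $b=1$ with $b=e^{1/\sqrt r}$. The difference of the two probabilities is positive for each $r$. By the central limit theorem it tends to $\mathbb P(-1/\sqrt2<\mathcal N(0,1)<0)$. It is therefore bounded below by a positive absolute constant.

The coordinates of $\varphi_{H_0}$ sum to $\sum_eh(e)+(n-1)\tau$. So for $r/n$ small and $\Lambda$ large, the two representations are at distance $\gtrsim n$. Divide the range of $\log b$ into $\lceil1/(\delta\sqrt r)\rceil$ equal steps. Each has length at most $\delta$, and one of them moves the representation by $\gtrsim n\sqrt r\,\delta$. ∎

## C Mathematical Background

### C.1 The double cover

The double cover of $G$ has nodes $V\times\{0,1\}$. The pair $e=\{x,y\}$ with $x=(u,0)$ and $y=(v,1)$ has weight $w_e=(A+I)_{uv}$. The cover is connected and bipartite, and its walk projects to the walk $M_G$. It suffices to prove Theorem 2.2 for the cover, where we work until the end of D.2.

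Let $W$ be its weight matrix and $B=\operatorname{diag}(m_x)$ its degree matrix. Put
$$M=B^{-1}W,\qquad S=B^{-1/2}WB^{-1/2},\qquad Q_\pm=B\pm W=\sum_ew_e\,b_e^\pm(b_e^\pm)^\top,$$
where now $b_e^\pm=\mathbf 1_x\pm\mathbf 1_y$. Changing signs on one side exchanges $Q_+$ with $Q_-$ and $S$ with $-S$. Hence
$$r_e=(b_e^\pm)^\top Q_\pm^\dagger b_e^\pm=\max_f\frac{(f^\top b_e^\pm)^2}{f^\top Q_\pm f}\tag{4}$$
does not depend on the sign. Taking $f=\mathbf 1_x$ or $f=\mathbf 1_y$ gives $r_e\ge\max(1/m_x,1/m_y)$.

Splitting vectors into even and odd parts under the exchange of the two sides gives $r_e=R_{\{u,v\}}/2$ for $u\neq v$. Each such pair has two lifts, so
$$\mathcal D_1=\sum_er_e|w_e-w_e'|,\qquad \mathcal D_2^2=\sum_er_e\big(\sqrt{w_e}-\sqrt{w_e'}\big)^2 .$$

We will use the matrix of power series
$$K=(B-zW)^{-1}=\Big(\tfrac{1+z}2Q_-+\tfrac{1-z}2Q_+\Big)^{-1},\qquad KB=\sum_kz^kM^k .$$
Let $\psi_i$ be $B$-orthonormal eigenvectors of $M$, with eigenvalues $\sigma_i$. Then
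$$K=\sum_i\frac{\psi_i\psi_i^\top}{1-z\sigma_i},\qquad \sum_i\frac{(\psi_i^\top b_e^\pm)^2}{1\pm\sigma_i}=r_e.\tag{5}$$

For $|\sigma|\le1$ put
$$f_\sigma^\pm(z)=\frac{(1\mp z)(1\pm\sigma)}{2(1-z\sigma)} .$$
Its constant term lies in $[0,1]$, and for $j\geq 1$,
$$\big|[z^j]f_\sigma^\pm\big|=\tfrac12(1-\sigma^2)|\sigma|^{j-1}\le(1-|\sigma|)|\sigma|^{j-1}.\tag{6}$$
In particular, the absolute values of its coefficients sum to at most $2$.

### C.2 Loop erasure

For a set $\gamma$ of nodes, let $\Pi$ be the coordinate projection onto its complement. Put
$$S_\gamma=\Pi S\Pi,\qquad \nu_\gamma(t)=\frac{\operatorname{tr}S^{2t}-\operatorname{tr}S_\gamma^{2t}}{2t}\quad(t\ge1).$$
The numerator is the weight of the closed walks of length $2t$ that meet $\gamma$, so it is positive for nonempty $\gamma$.

Let $s_i\ge s_i'$ be the ordered squared singular values of $S$ and $S_\gamma$, which lie in $[0,1]$. Then $\nu_\gamma(t)=\frac12\sum_i\int_{s_i'}^{s_i}s^{t-1}ds$. Thus **$\nu_\gamma$ is nonincreasing**.

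Fix a starting node $x_0$. Let $\gamma_j$ be the chronological loop erasure of the first $j$ steps of the walk. This is a self-avoiding path ending at the current node, and $(\gamma_j)$ is a time-homogeneous Markov chain. For a path $\gamma$, let $|\gamma|$ be its number of steps and $M(\gamma)$ the product of its transition probabilities.

The law in the next lemma is classical [5, 6]. The coupling is the Chinese restaurant construction [10].

**Lemma C.1.** One can couple the walk with finite multisets $\Xi_j$ of positive integers, called *parts*, so that the following hold.

1. The largest part of $\Xi_j$, taken to be $0$ if there is none, is nondecreasing in $j$.
2. If $|\gamma|+2\sum_ttN_t=j$, then the probability that $\gamma_j=\gamma$ and that $\Xi_j$ has $N_t$ parts equal to $t$ for every $t$ is
$$M(\gamma)\prod_t\frac{\nu_\gamma(t)^{N_t}}{N_t!}.\tag{7}$$

*Proof.* A walk with loop erasure $(x_0,\dots,x_q)$ consists of the steps of this path and, at each $x_i$, a sequence of excursions from $x_i$ avoiding $x_0,\dots,x_{i-1}$. Choose a uniform permutation of the excursions at each $x_i$, independently. Each cycle of a permutation gives one part, equal to half the total length of its excursions.

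Let $g_i(z)$ be the generating function of one excursion at $x_i$. Cramer's rule gives
$$\frac1{1-g_i}=\frac{\det(I-zS_{\{x_0,\dots,x_i\}})}{\det(I-zS_{\{x_0,\dots,x_{i-1}\}})} .$$
The cycles therefore have total generating function $\sum_i\sum_{m\ge1}g_i^m/m=\sum_t\nu_\gamma(t)z^{2t}$. The exponential formula gives (7).

A step to a node outside the path changes no part. After a step to $x_i$, everything since the previous visit to $x_i$ becomes one new excursion. Insert it in the permutation at $x_i$, either as a fixed point or directly after an existing element, with all choices equally likely. This preserves uniformity. Every old cycle is contained in a new one, so the largest part cannot decrease. ∎

## D Proofs

### D.1 Proof of Theorem 2.2: total variation

Fix a pair $e=\{x,y\}$ and write $\partial=\partial/\partial w_e$. Put
$$\rho=\operatorname{tr}\big(K\,\partial(B-zW)\big)=K_{xx}+K_{yy}-2zK_{xy}=\sum_{i,\pm}f^\pm_{\sigma_i}\frac{(\psi_i^\top b_e^\pm)^2}{1\pm\sigma_i}.$$
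By (5) and (6), its coefficients satisfy $\sum_j|\rho_j|\le4r_e$.

Differentiating the inverse gives, for every node $v$,
$$\partial K_{xv}+\rho K_{xv}=K_{yy}\Big(K_{xv}-\frac{K_{xy}K_{yv}}{K_{yy}}\Big)+zK_{xx}\Big(K_{yv}-\frac{K_{yx}K_{xv}}{K_{xx}}\Big).$$
Up to the factor $1/m_v$, the first bracket generates the walks from $x$ to $v$ avoiding $y$. The second generates those from $y$ to $v$ avoiding $x$. So the right side has nonnegative coefficients. Since also $\partial m_v\ge0$,
$$\partial M^k(x,v)\ge-\sum_{j\le k}|\rho_j|\,M^{k-j}(x,v).$$
The left side sums to zero over $v$. Hence $\sum_v|\partial M^k(x,v)|\le8r_e$, and likewise for $y$.

From any other starting node, the law of the walk until it first reaches $\{x,y\}$ does not depend on $w_e$. The Markov property then gives $\|\partial M^k\|\le8r_e$.

Suppose $\mathcal D_1\le1/5$ and interpolate linearly from $w$ to $w'$. By (4), the intermediate Laplacians dominate $(1-\mathcal D_1)Q_-$, so their resistances are at most $\frac54r_e$. Integration gives (2). If $\mathcal D_1>1/5$, then (2) is trivial. ∎

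### D.2 Proof of Theorem 2.2: Hellinger distance

We bound the Fisher information of the law (7). Lemma D.1 controls the derivatives of $\nu_\gamma$ for each $\gamma$. Lemma D.2 lets us sum these estimates at a fixed time.

Consider weights $w+\theta\dot w$, where $\dot w$ is supported on the pairs of positive weight. Dots denote derivatives at $\theta=0$. Put
$$\mathcal R=\sum_er_e\dot w_e^2/w_e ,$$
and assume $\mathcal R>0$. Define diagonal matrices $J$, $H$ and $\hat H\geq0$ by
$$J_e=\frac{\dot w_e}{w_e},\qquad H_x=\frac{\dot m_x}{m_x},\qquad \hat H_x^2=\frac1{m_x}\sum_{e\ni x}w_eJ_e^2 .$$
Let $(\nabla_\pm\phi)_e=\sqrt{w_e}\,(b_e^\pm)^\top B^{-1/2}\phi$ and $\nabla=\nabla_-$. Then $\nabla_\pm^\top\nabla_\pm=I\pm S$, and the orthogonal projection onto the range of $\nabla$ has diagonal entries $w_er_e$. By Cauchy–Schwarz and (4),
$$H^2\preceq\hat H^2,\quad \operatorname{tr}\hat H^2\le2\mathcal R,\quad \|J\nabla\phi\|_2^2\le\mathcal R\|\nabla\phi\|_2^2,\quad \|J\nabla_+\phi\|_2^2\le2\|\hat H\phi\|_2^2.\tag{8}$$

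For a set $\gamma$, possibly empty, let $\phi_i$ be an orthonormal eigenbasis of $S_\gamma$ on the range of $\Pi$. Write the eigenvalues as $\sigma_i=1-\lambda_i$, and put
$$\beta_i=\frac{\|J\nabla\phi_i\|_2^2}{\lambda_i}+\|\hat H\phi_i\|_2^2,\qquad \Psi_\gamma(t)=\sum_i\frac{\beta_i\lambda_i}{(1+t\lambda_i)^2},\qquad \varrho_\gamma(t)=\sum_{\lambda_i\le1/(2t)}\beta_i\lambda_i .$$
We omit the subscript when $\gamma$ is empty. The vectors $\nabla\phi_i/\sqrt{\lambda_i}$ with $\lambda_i>0$ are orthonormal and lie in the range of $\nabla$. Therefore
$$\sum_i\beta_i\le3\mathcal R,\qquad \sum_{t\ge1}\Psi_\gamma(t)\le3\mathcal R,\qquad \sum_{t\ge1}\varrho_\gamma(t)\le3\mathcal R.\tag{9}$$

**Lemma D.1.** For all $\gamma$ and $t\ge1$:

(a) $|\ddot\nu_\gamma(t)|\lesssim\Psi(t)+\Psi_\gamma(t)$;

(b) $\dot\nu_\gamma(t)^2\lesssim\nu_\gamma(t)\,\big(\Psi(t)+\Psi_\gamma(t)\big)$;

(c) $\varrho_\gamma(t)\lesssim\Psi(t)+\mathcal R\,\nu_\gamma(t)$.

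*Proof.* Put $\zeta_\gamma(t)=\operatorname{tr}S_\gamma^{2t}/(2t)$, so that $\nu_\gamma=\zeta-\zeta_\gamma$.

**Second derivative.** Let $P$ be the restriction of $B-zW$ to the complement of $\gamma$. Up to a term independent of $z$, we have $\sum_t\zeta_\gamma(t)z^{2t}=-\log\det P$. The matrix $P$ is affine in $\theta$. So $\ddot\zeta_\gamma(t)$ is the coefficient of $z^{2t}$ in
$$\operatorname{tr}\big((P^{-1}\dot P)^2\big)=\sum_{i,j}\Big(f^-_{\sigma_i}f^-_{\sigma_j}(J^-_{ij})^2+f^+_{\sigma_i}f^+_{\sigma_j}(J^+_{ij})^2+2\chi_{ij}J^-_{ij}J^+_{ij}\Big),$$
where
$$J^\pm_{ij}=\frac{\langle J\nabla_\pm\phi_i,\nabla_\pm\phi_j\rangle}{\sqrt{(1\pm\sigma_i)(1\pm\sigma_j)}},\qquad \chi_{ij}=\frac{(1-z^2)\sqrt{(1-\sigma_i^2)(1-\sigma_j^2)}}{4(1-z\sigma_i)(1-z\sigma_j)} .$$
If $\sigma_i\le\sigma_j$, then $\chi_{ij}=\chi_{ji}$ equals $f^-_{\sigma_i}f^+_{\sigma_j}$ times a number in $[0,1]$.

Put $\ell_i=1-|\sigma_i|$. In each term of the coefficient of $z^{2t}$ of a product, one factor has degree at least $t$. By (6), that coefficient is $\lesssim\ell_ie^{-\ell_it}+\ell_je^{-\ell_jt}$ in absolute value for each product above. Bessel's inequality now gives
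$$|\ddot\zeta_\gamma(t)|\lesssim\sum_i\ell_ie^{-\ell_it}\Big(\frac{\|J\nabla_-\phi_i\|_2^2}{1-\sigma_i}+\frac{\|J\nabla_+\phi_i\|_2^2}{1+\sigma_i}\Big).$$
By the sign change of C.1, the negative eigenvalues contribute as much as the positive ones. For $\sigma_i\ge0$ we have $\ell_i=\lambda_i$, and the bracket is at most $2\beta_i$ by (8). Thus $|\ddot\zeta_\gamma|\lesssim\Psi_\gamma$, which proves (a).

**Two comparison estimates.** Fix $t$ and put $\xi=t\nu_\gamma(t)$. Let $g(\sigma)=(1+t(1-\sigma))^2\sigma_+^{2t-1}$, which is $\lesssim1$ on $[-1,1]$. Define
$$Z_\gamma=\Pi\big(I+t(I-S_\gamma)\big)^{-1},\quad \Omega_\gamma=Z_\gamma-Z_\gamma^2,\quad \Theta_\gamma=g(S_\gamma),\quad \Delta=Z-Z_\gamma .$$
In this notation,
$$\Psi_\gamma(t)=\|J\nabla Z_\gamma\|_F^2+t^{-1}\operatorname{tr}(\hat H^2\Omega_\gamma).\tag{10}$$
We have $Z^{-1}=I+t\nabla^\top\nabla$ and $Z_\gamma Z^{-1}Z_\gamma=Z_\gamma$. Hence $\Delta Z^{-1}\Delta=\Delta$, and
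$$0\preceq\Delta\preceq I-Z_\gamma\preceq I,\qquad \Delta\nabla^\top\nabla\Delta\preceq\Delta/t,\qquad Z_\gamma\nabla^\top\nabla Z_\gamma\preceq I/t.\tag{11}$$
We claim that
$$\|\Theta-\Theta_\gamma\|_F^2\lesssim\xi,\qquad \|\Delta^{1/2}\Theta Z^j\|_F^2\lesssim\xi\quad(j=-1,0,1).\tag{12}$$

Let $t'$ be the odd member of $\{t,t+1\}$. On $(0,1]$,
$$\frac{|g'(\sigma)|}{t'\sigma^{t'-1}}\le4(1+t(1-\sigma))^2\sigma^{2t-1-t'}\lesssim1 .$$
So $g$ is a Lipschitz function of $\sigma^{t'}$ on $[-1,1]$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, as one sees by expanding in the two eigenbases. Also $0\le S_\gamma\le S$ entrywise. Therefore
$$\|\Theta-\Theta_\gamma\|_F^2\lesssim\|S^{t'}-S_\gamma^{t'}\|_F^2\le\|S^{t'}\|_F^2-\|S_\gamma^{t'}\|_F^2=2t'\nu_\gamma(t')\le4\xi .$$

For the second claim, $(\Theta Z^j)^2\preceq CS^{2t}$ by the corresponding scalar inequality. Expand $Z$ and $Z_\gamma$ in geometric series. Entrywise domination and the monotonicity of $\nu_\gamma$ give
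$$\operatorname{tr}(S^{2t}\Delta)\le\sum_{u\ge0}\frac{t^u}{(1+t)^{u+1}}\big(\operatorname{tr}S^{2t+u}-\operatorname{tr}S_\gamma^{2t+u}\big)\le\sum_{u\ge0}\frac{t^u(2t+u)}{(1+t)^{u+1}}\,\nu_\gamma(t)=3\xi .$$
This proves (12). Combining (11) and (12),
$$\|\nabla\Delta\Theta\|_F^2+\|\nabla Z_\gamma(\Theta-\Theta_\gamma)\|_F^2\lesssim\nu_\gamma(t).\tag{13}$$

**First derivative.** The spectrum of $S_\gamma$ is symmetric, so $\zeta_\gamma(t)=t^{-1}\operatorname{tr}\big((S_\gamma)_+^{2t}\big)$. Moreover $\dot S=H-\nabla^\top J\nabla-\frac12(HS+SH)$, and $H$ commutes with $\Pi$. Hence
$$\tfrac12\dot\zeta_\gamma(t)=t^{-1}\operatorname{tr}(H\Theta_\gamma\Omega_\gamma)-\operatorname{tr}(J\nabla Z_\gamma\Theta_\gamma Z_\gamma\nabla^\top).$$
We subtract this from the same formula for the empty set.

For the second trace, use
$$Z\Theta Z-Z_\gamma\Theta_\gamma Z_\gamma=\Delta\Theta Z+Z_\gamma\Theta\Delta+Z_\gamma(\Theta-\Theta_\gamma)Z_\gamma .$$
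By Cauchy–Schwarz, (10) and (13), each term contributes $\lesssim\sqrt{\nu_\gamma(\Psi+\Psi_\gamma)}$ in absolute value.

For the first trace, use $\Omega-\Omega_\gamma=(I-Z)\Delta(I-Z_\gamma)-Z\Delta Z_\gamma$. This gives
$$\Theta\Omega-\Theta_\gamma\Omega_\gamma=(\Theta-\Theta_\gamma)\Omega_\gamma+\Omega\,\Theta Z^{-1}\Delta(I-Z_\gamma)-\Theta Z\Delta Z_\gamma .$$
By (12), the absolute value of the trace against $H$ is
$$\lesssim\sqrt\xi\,\big(\|\Omega_\gamma H\|_F+\|H\Omega\|_F+\|\Delta^{1/2}Z_\gamma H\|_F\big).$$
We have $\Omega_\gamma^2\preceq\Omega_\gamma$ and $\Omega^2\preceq\Omega$, and (11) gives $Z_\gamma\Delta Z_\gamma\preceq\Omega_\gamma$. So each norm is at most $\sqrt{t(\Psi+\Psi_\gamma)}$ by (10). Dividing by $t$ proves (b).

**Small eigenvalues.** If $\lambda_i\le1/(2t)$, then $g(\sigma_i)/(1+t\lambda_i)\gtrsim1$ and $t\lambda_i\lesssim\sigma_i^{2t}-\sigma_i^{4t}$. Thus
$$\varrho_\gamma(t)\lesssim\|J\nabla Z_\gamma\Theta_\gamma\|_F^2+t^{-1}\operatorname{tr}\big(\hat H^2(S_\gamma^{2t}-S_\gamma^{4t})\big).$$
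Write $Z_\gamma\Theta_\gamma=Z\Theta-\Delta\Theta-Z_\gamma(\Theta-\Theta_\gamma)$. By (8), (10) and (13), the first term is $\lesssim\Psi+\mathcal R\nu_\gamma$.

By entrywise domination and (8), the trace is at most
$$\operatorname{tr}\big(\hat H^2(S^{2t}-S^{4t})\big)+2\mathcal R\,(\operatorname{tr}S^{4t}-\operatorname{tr}S_\gamma^{4t})\lesssim t\Psi(t)+\mathcal R\xi .$$
Here we used the sign change again, and $\sigma^{2t}-\sigma^{4t}\le2t\lambda e^{-2t\lambda}$ for $\sigma=1-\lambda\ge0$. This proves (c). ∎

Now fix the time $k$. Put $\pi_t(\gamma)=\mathbb P(\gamma_{k-2t}=\gamma)$, and $\pi_t=0$ if $2t>k$. We will need to bound $\sum_{\gamma,t}\pi_t(\gamma)\Psi_\gamma(t)$. This does not follow from (9), because the law $\pi_t$ varies with $t$. The next lemma handles this dependence.

**Lemma D.2.** For each path $\gamma$, let numbers $c_T=c_T(\gamma)\ge0$ satisfy $\sum_TTc_T\le1$ and $\sum_{T\ge t}c_T\le\nu_\gamma(t)$ for all $t\geq 1$. Then
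$$\sum_\gamma\sum_Tc_T\sum_{t\ge1}\omega(t/T)\,\pi_t(\gamma)\lesssim1 .$$

*Proof.* We suppress $\gamma$ where possible. For a sequence $\eta\ge0$ put
$$\pi_t[\eta]=[z^{k-2t}]\;z^{|\gamma|}M(\gamma)\exp\sum_{s\ge1}\eta(s)z^{2s}.$$
Then $\pi_t[\nu]=\pi_t$ by (7). The quantity $\pi_t[\eta]$ increases with $\eta$, and for $\eta'\ge0$,
$$\pi_t[\eta+\eta']\ge\pi_t[\eta]+\sum_s\eta'(s)\,\pi_{t+s}[\eta].\tag{14}$$

**Removing short parts.** Put $\alpha_T=\min\{\nu(T),1/T\}$ and
$$\nu^T=\nu-\sum_{T'\le T}c_{T'}\mathbf 1_{[1,T']},\qquad \eta_T=\min\{\nu^T,\ \nu-\alpha_T\mathbf 1_{[1,T]}\}\ge0 .$$
The sequence $\nu-\eta_T$ is supported in $[1,T]$ and has sum at most $2$. A shift of $t$ by at most $T$ changes $\omega(t/T)$ by a factor at most $4$. Expanding the exponential gives
$$\sum_{t\ge1}\omega(t/T)\pi_t\le e^8\sum_{t\ge1}\omega(t/T)\pi_t[\eta_T].$$
So we may replace $\pi_t$ by $\pi_t[\eta_T]$ in the statement.

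**The terms with $t\le T$.** Write $\nu^{1/2}=\nu$. By (14),
$$c_T\sum_{t=1}^T\pi_t[\eta_T]\le\pi_0[\nu^{T/2}]-\pi_0[\nu^T].$$
The sum over $T$ telescopes to at most $\pi_0$. The sum over $\gamma$ is then at most $1$.

**The terms with $t>T$.** Put $\mu_T(t)=\min\{\pi_u:t\le u<t+T/2\}$. Let $P_T(t)$ be the probability that $\gamma_{k-2t}=\gamma$ and that the largest part of $\Xi_{k-2t}$ lies in $(T/2,T]$. We claim that
$$c_T\sum_{t>T}\omega(t/T)\pi_t[\eta_T]\le2\sum_{t\ge0}\omega(t/T)\Big(c_T\,\mu_T(t)+\frac{P_T(t)}T\Big).\tag{15}$$
Since $\omega$ decreases, any sequence $y\ge0$ satisfies
$$\sum_{t>T}\omega(t/T)y_t\le\frac2T\sum_{t\ge0}\omega(t/T)\sum_{T/2<s\le T}y_{t+s}.\tag{16}$$

Suppose first that $\alpha_T=1/T$. Applying (14) at each $u\in[t,t+T/2)$ gives
$$\mu_T(t)\ge\frac1T\sum_{T/2<s\le T}\pi_{t+s}[\eta_T].$$
Then (15) follows from (16).

Suppose instead that $\alpha_T=\nu(T)$, and put $\eta^\circ=\eta_T\mathbf 1_{[1,T]}$. For $0\le u\le T$ we have, coefficientwise,
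$$z^{-2u}\Big(\exp\Big(\sum_{s>T}\nu(s)z^{2s}\Big)-1\Big)\le\exp\Big(\sum_{s\ge1}\min\{\nu(s),\nu(T)\}z^{2s}\Big).$$
Indeed, take a nonempty multiset of parts exceeding $T$, and reduce one smallest part by $u$. This map is injective. It does not decrease the weight, because $\nu$ is nonincreasing.

Since $\eta^\circ+\min\{\nu,\nu(T)\}\le\nu$, it follows that $\pi_t[\eta_T]-\pi_t[\eta^\circ]\le\pi_{t+u}$ for all such $u$. Hence
$$\pi_t[\eta_T]\le\pi_t[\eta^\circ]+\mu_T(t).$$
Moreover $c_T\le\alpha_T$, and $\nu\ge\eta^\circ+\alpha_T$ on $(T/2,T]$. Expanding the exponential over these parts gives
$$c_T\sum_{T/2<s\le T}\pi_{t+s}[\eta^\circ]\le\pi_t[\nu\mathbf 1_{[1,T]}]-\pi_t[\nu\mathbf 1_{[1,T/2]}]=P_T(t).$$
With (16), this proves (15) in the second case. It remains to sum the right side of (15) over $\gamma$ and $T$.

**Summing the minima.** Let $\Phi_T=\sum_\gamma\mu_T(0)\in[0,1]$. The measure $\mu_T(t)$ on paths lies below each $\pi_u$ with $t\le u<t+T/2$. Its image under $2t$ steps of the Markov chain $(\gamma_j)$ therefore lies below $\mu_T(0)$. Hence $\sum_\gamma\mu_T(t)\le\Phi_T$.

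If $t<UT$, then $\mu_{4UT}(0)\le\min\{\mu_T(t),\pi_0\}$. Since $Tc_T\le1$,
$$Tc_T\,\mu_T(t)\le Tc_T\,\pi_0+\mu_T(t)-\mu_{4UT}(0).$$
Summing and telescoping,
$$\sum_\gamma\sum_Tc_T\sum_{0\le t<UT}\mu_T(t)\le U\Big(1+\sum_T(\Phi_T-\Phi_{4UT})\Big)\le U\big(1+\log_2(4U)\big).$$
Finally, $\omega(x)\le4\sum_UU^{-2}\mathbf 1_{x<U}$. The series $\sum_UU^{-1}(1+\log_2(4U))$ over powers of two converges, so the terms with $\mu_T$ sum to $O(1)$.

**Summing over the largest part.** Let $T(t)$ be the largest part of $\Xi_{k-2t}$, rounded up to a power of two. Put $T(t)=0$ if there is no part or if $2t>k$. Then
$$\sum_{\gamma,T}\sum_{t\geq0}\omega(t/T)\frac{P_T(t)}T=\mathbb E\sum_{t:\,T(t)>0}\frac{T(t)}{(T(t)+t)^2}.$$
By Lemma C.1, $T(t)$ is nonincreasing in $t$. Let $t_0$ be the first $t$ with $T(t)\le t$. If $t_0=0$, the sum is empty. Otherwise $T(t)\ge t_0$ for $t<t_0$, and $T(t)\le t_0$ for $t\ge t_0$. The sum is then at most $1+\sum_{t\ge t_0}t_0/t^2\le3$. ∎

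**Proposition D.3.** For every $k$, the Fisher information $\mathcal I$ of $(\gamma_k,\Xi_k)$ at $\theta=0$ satisfies $\mathcal I\lesssim\mathcal R$.

*Proof.* The law (7) has a finite support that does not depend on $\theta$ near $0$. So $\mathcal I$ is the expectation of minus the second derivative of its logarithm. We have $-\partial_\theta^2\log M(\gamma)\le\sum_{e\in\gamma}J_e^2$. Also (7) gives $\mathbb E[N_t\,\mathbf 1_{\gamma_k=\gamma}]=\nu_\gamma(t)\pi_t(\gamma)$. Thus
$$\mathcal I\le\sum_eJ_e^2\,\mathbb P(e\in\gamma_k)+\sum_\gamma\sum_{t\ge1}\pi_t(\gamma)\Big(\frac{\dot\nu_\gamma(t)^2}{\nu_\gamma(t)}-\ddot\nu_\gamma(t)\Big).\tag{17}$$

**The path.** If $\gamma_k$ crosses $e$ from $x$ to $y$, then the last visit of the walk to $x$ is followed by a step to $y$. For a walk started at $x$, the probabilities of this event at times $j=0,1,\dots$ have generating function $w_ez(K_{xx}-K_{xy})/(1-z)$.

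Add the same series with $x$ and $y$ exchanged. By (5), the coefficient of $z^j$ in the sum is
$$w_e\sum_i(\psi_i^\top b_e^-)^2\,\frac{1-\sigma_i^j}{1-\sigma_i}\le2w_er_e .$$
So each of the two probabilities is at most $2w_er_e$. Conditioning on the first visit extends this to any starting node. Hence $\mathbb P(e\in\gamma_k)\le4w_er_e$, and the first sum in (17) is at most $4\mathcal R$.

**The parts.** By Lemma D.1(a), (b) and (9), it remains to show that $\sum_{\gamma,t}\pi_t(\gamma)\Psi_\gamma(t)\lesssim\mathcal R$. First,
$$\Psi_\gamma(t)\lesssim\frac{\mathcal R}{t^2}+\sum_UU^{-2}\varrho_\gamma(\lceil t/U\rceil).$$
The first term covers the eigenvalues $\lambda_i>1/4$. For each of the others, use the least $U\ge4t\lambda_i$.

Put
$$\upsilon=\min\{\varrho_\gamma/(3\mathcal R),\ \nu_\gamma\},\qquad c_T=\upsilon(T)-\upsilon(2T).$$
The sequence $\upsilon$ is nonincreasing, has sum at most $1$, and satisfies
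$$\sum_{T\ge t}c_T\le\upsilon(t)\le\sum_{T>t/2}c_T .$$
In particular, the numbers $c_T$ satisfy the hypotheses of Lemma D.2. Lemma D.1(c) gives $\varrho_\gamma\lesssim\Psi+\mathcal R\upsilon$. Therefore
$$\Psi_\gamma(t)\lesssim\frac{\mathcal R}{t^2}+\sum_UU^{-2}\Psi(\lceil t/U\rceil)+\mathcal R\sum_Tc_T\,\omega(t/T).$$
The first two terms do not depend on $\gamma$, and their sum over $t$ is $\lesssim\mathcal R$ by (9). Lemma D.2 bounds the contribution of the third. ∎

**Proof of (3).** We may assume $\mathcal D_2\le1/2$. Interpolate by
$$\sqrt{w_e(\theta)}=(1-\theta)\sqrt{w_e}+\theta\sqrt{w_e'} .$$
For $0<\theta<1$ the set of positive weights is constant, and $\dot w_e^2/w_e(\theta)=4(\sqrt{w_e'}-\sqrt{w_e})^2$.

By Minkowski's inequality and (4), $Q_-(\theta)\succeq(1-\mathcal D_2)^2Q_-$. So $r_e(\theta)\le4r_e$. Fisher information depends only on the first derivative of the weights, so Proposition D.3 gives $\mathcal I(\theta)\lesssim\mathcal D_2^2$ along the curve.

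The vector of square roots of the probabilities (7) moves at Euclidean speed $\frac12\sqrt{\mathcal I(\theta)}$. Its total displacement is therefore $\lesssim\mathcal D_2$. The position of the walk is the endpoint of $\gamma_k$, and passing to a function of a random variable does not increase Hellinger distance. This proves (3). ∎

### D.3 Proof of Theorem 2.3 and Corollary 2.4

**Node labels.** Put $\Gamma=\sup_k\|M_G^k-M_{G'}^k\|$. Probability vectors satisfy $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|_2$. So Theorem 2.2 gives $\Gamma\lesssim\min\{1,\mathcal D_1,\mathcal D_2\}$. We have
$$Y-Y'=(M_G^{k_2}-M_{G'}^{k_2})^\top M_G^{k_1}X+(M_{G'}^{k_2})^\top\big[(M_G^{k_1}-M_{G'}^{k_1})X+M_{G'}^{k_1}(X-X')\big].$$
Hence $\sum_v\|Y(v)-Y'(v)\|_1\le n(2\Gamma+\|X-X'\|)$, and
$$\sum_{e\in E'}|h(e)-h'(e)|\le n\bar d\,\big(2\Gamma+\|X-X'\|\big).\tag{18}$$
Write $d_v$ for the weighted degree in $G$. Reversibility gives
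$$\sum_uM_G^{k_2}(u,v)=\sum_uM_G^{k_2}(v,u)\frac{1+d_v}{1+d_u}\le\kappa .$$
So $h\le2\kappa$ on all pairs of nodes.

**Persistent homology.** For $t\ge0$ let $E_t=\{e\in E:h(e)+\tau\le t\}$. In terms of Betti numbers, the numbers of coordinates of $\varphi_{H_0}$ and $\varphi_{H_1}$ exceeding $t$ are
$$\beta_0(V,E_t)-1\qquad\text{and}\qquad\beta_1(V,E)-\beta_1(V,E_t).\tag{19}$$
The $\ell_1$ distance between sorted, padded, nonnegative vectors is the integral over $t$ of the absolute difference of these counts.

Keep $h$ fixed, and pass from $E$ to $E\cup E'$ to $E'$ one edge at a time. The graph stays connected. Each step changes each count in (19) by at most $1$, and only for $t<2\kappa+\tau$. The total cost is at most $(4\kappa+2\tau)|E\triangle E'|$.

Next change $h$ to $h'$ on $E'$. The required estimate is known [13, 14], and we include a short proof. By (19), every coordinate is a nondecreasing function of the heights. The coordinates of the two vectors together sum to $\sum_e(h(e)+\tau)$. Comparing both $h$ and $h'$ with $\max(h,h')$ bounds the cost by $\sum_{e\in E'}|h(e)-h'(e)|$. With (18), this proves Theorem 2.3.

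**Proof of the corollary.** We may assume $\delta\le1$. Let $F$ be the set of altered edges. We use the trace argument behind Foster's theorem [3]. The two matrices $\sum_{e\in F}a_eb_e^\pm(b_e^\pm)^\top$ have rank at most $s$. They are dominated by $D+A+2I$ and $D-A$, respectively. Taking traces gives $\sum_{e\in F}a_eR_e\le2s$.

Since $(\sqrt{a_e'}-\sqrt{a_e})^2\le a_e\delta^2$, we obtain $\mathcal D_2\le\sqrt{2s}\,\delta$. The corollary now follows from Theorems 2.2 and 2.3. ∎
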